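# Exact Maximin Fairness in Repeated Matching: A Fine-Grained Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Lim, Neoh and Teh in which $n$ agents are matched to the same goods in each of $T$ rounds so as to maximize the smallest total utility. They showed that the problem is fixed-parameter tractable in $n$, and easy for identical valuations when $n$ divides $T$. We determine how far these results can be improved, for binary-encoded inputs and smoothly varying horizons $T=T(n)$. Up to polynomial factors, the problem can be solved in time $(8T+4)^n$ and, using a recent integer programming algorithm, in time $2^{O(n^2)}$. Under SETH, time $T^{(1-\varepsilon)n}$ is impossible for $C\le T\le 2^{\delta n}$, where $C$ and $\delta$ depend only on $\varepsilon$. Under ETH, time $2^{o(n^2)}$ is impossible for $T\ge 2^n$. Both lower bounds persist for identical valuations if $T$ exceeds a suitable polynomial in $n$ and is not a multiple of $n$. We also construct instances with identical valuations in which every optimal sequence uses $\Omega(n^2)$ distinct matchings, although $n$ would suffice with one round fewer.

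## 1 Introduction

Channels, machines and work shifts are often assigned to the same users many times. Repetition allows a planner to compensate a user for a poor assignment, and a natural goal is to maximize the total utility of the user who ends up worst off. Lim et al. [2025] formalize this as *egalitarian repeated matching* (ERM), with $n$ agents, $m$ goods and $T$ rounds.

ERM is NP-hard, but Lim et al. identify several ways to solve it exactly. One is an integer program with up to $n!+1$ variables, which gives a time bound doubly exponential in $n$. Another applies when valuations are identical and $T$ is a multiple of $n$: the agents simply take turns.

Both results appear to leave room for improvement. The hardness reductions of Lim et al. spend at least one agent per Boolean variable, so they are consistent with an algorithm that runs in time $2^{O(n)}$ for every $T$. One might also expect that, for identical agents and a long horizon, a single leftover round is easy to handle. We rule out both possibilities under standard hypotheses and find the correct dependence on $n$ and $T$.

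### 1.1 Our Results

In Section 2, we recall the model and introduce *split systems*, the intermediate problem in our reductions. Our running-time lower bounds apply to any prescribed horizon $T=T(n)$ in the stated range that satisfies a mild regularity condition. Values are written in binary, and $O^*$ hides factors polynomial in the input length.

In Section 3, we study general valuations. Under the Strong Exponential Time Hypothesis (SETH), we exclude time $O^*(T^{(1-\varepsilon)n})$ for horizons between a large constant and $2^{\delta n}$, where both thresholds depend on $\varepsilon$. Under the Exponential Time Hypothesis (ETH), we exclude time $O^*(\min\{T,2^n\}^{o(n)})$ for all horizons above a constant. We match these bounds with algorithms running in time $O^*((8T+4)^n)$ and $O^*(2^{O(n^2)})$. The second relies on a recent integer programming algorithm [IP26]. Thus, under SETH, the optimal running time is

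$$T^{(1\pm o(1))n}\quad\text{if } T\to\infty \text{ and } \log T=o(n),\qquad\qquad 2^{\Theta(n^2)}\quad\text{if }\log T=\Omega(n).$$

In Section 4, we turn to identical valuations. Once $T$ exceeds a suitable polynomial in $n$, the same lower bounds hold for *every* nonzero remainder of $T$ modulo $n$. For example, $T=n2^n$ is solvable in polynomial time, whereas $T=n2^n+1$ requires time $2^{\Omega(n^2)}$ under ETH. The construction also shows, unconditionally, that the quadratic bound of Lim et al. on the number of distinct matchings has the right order even for optimal sequences.

### 1.2 Related Work

**Repeated matching.** Caragiannis and Narang [2024] study envy-based fairness in repeated matching, and Igarashi et al. [2024] study repeated fair division. Lim et al. [2025] prove that ERM is NP-hard for identical valuations with $T=n/2$. A recent preprint [CS26] shows that equalizing the utilities of identical agents is strongly NP-complete already for $T=3$. We know of no earlier lower bound for ERM that is superexponential in $n$.

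**High-multiplicity allocation.** ERM is an allocation problem with $T$ copies of each good. For arbitrary multiplicities, Bredereck et al. [2019] give parameterized algorithms, and Nguyen and Elbassioni [2026] show that egalitarian welfare is NP-hard with three item types.

Jansen et al. [2025] prove a doubly exponential lower bound for bin packing in the number of item types, using exponentially many bins. We borrow their pattern of linearizing a small integer program, guessing totals, and aggregating its equations into item sizes. Such reductions choose multiplicities freely. In ERM all multiplicities are equal, which is the main obstacle in Section 4.

**Fine-grained complexity.** Bringmann et al. [2026] give tight lower bounds for packing into few bins. The base of their exponential is the bin capacity, whereas ours is the number of copies. The first step of our reduction is essentially the Subset Sum encoding of Abboud et al. [2022], which uses the convexity argument of Behrend [1946]. Grouping a sparse instance by means of a coloring is familiar from Cygan et al. [2017].

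## 2 Preliminaries

Write $\mathbb N=\{0,1,\dots\}$ and $[z]=\{1,\dots,z\}$. For a vector $x$, let $x(S)$ be the sum of its entries indexed by $S$, and let $|x|$ be the sum of all its entries. Logarithms are binary.

**Instances.** There are $n$ agents, a set $G$ of $m\ge n$ goods, $T$ rounds, and valuations $u_i:G\to\mathbb N$. In each round the agents receive distinct goods, one each. Utilities add over rounds, and $\mathsf{OPT}(T)$ is the largest achievable minimum utility.

> **Egalitarian Repeated Matching (ERM)**
> **Input:** An instance and a target $\kappa$, with all numbers in binary.
> **Question:** Is $\mathsf{OPT}(T)\ge\kappa$?

**Allocations.** A *bundle* is a vector $x\in\mathbb N^G$ with $|x|=T$. An *allocation* consists of bundles $x^1,\dots,x^n$ with $\sum_i x^i\le T\mathbf 1$. It *reaches* $\kappa$ if $\langle u_i,x^i\rangle\ge\kappa$ for every $i$. Every sequence of matchings gives an allocation. Conversely, every allocation is realized by a sequence with at most $m^2-m+1$ distinct matchings [Lim et al., 2025]. We therefore work with allocations.

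**Horizons.** A function $T(n)\ge2$ is a *regular horizon* if it is computable in time $n^{O(1)}$ and $\log T(n+1)/\log T(n)\to1$. Examples include constants, $n^{10}+1$ and $n2^n+1$. We write ERM$[T]$ for the restriction in which instances with $n$ agents have $T(n)$ rounds. Conditions on $T(n)$ need only hold for all large $n$.

**Hypotheses.** Let $V$ denote the number of variables of a formula. ETH states that, for some $\zeta>0$, 3-SAT cannot be solved in time $O(2^{\zeta V})$. SETH states that, for every $\eta>0$, there is a $K$ such that $K$-SAT cannot be solved in time $O(2^{(1-\eta)V})$. SETH implies ETH [Impagliazzo and Paturi, 2001].

### 2.1 Split Systems and Aggregation

Our intermediate problem asks to split a vector into $k\ge1$ parts, all constrained by the same matrix.

> **Split System**
> **Input:** An integer matrix $A$ with $p$ columns, integer vectors $b^1,\dots,b^k$, sets $S_1,\dots,S_k\subseteq[p]$, and $s\in\mathbb N^p$ with $As=\sum_i b^i$.
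> **Question:** Are there $x^1,\dots,x^k\in\mathbb N^p$ with sum $s$ such that, for every $i$, we have $Ax^i=b^i$ and $x^i$ is zero outside $S_i$?

The system has *width at most* $U$ if $|s|\le kU$ and every solution satisfies $|x^i|\le U$ for all $i$. It *fits $n$ agents* if

$$p+100\bigl(k+\lceil\sqrt n\rceil\bigr)\le n. \tag{1}$$

We also use the standard way of merging equations. Let $E_1,\dots,E_r$ be affine functions with integer coefficients. Let $R$ be an integer exceeding every $|E_t(x)|$ over nonnegative integer vectors $x$ with $|x|\le T$. The *aggregate* $\sum_tR^tE_t$ vanishes at such an $x$ if and only if every $E_t$ does. Indeed, if $t$ is the first index with $E_t(x)\ne0$, the aggregate is nonzero modulo $R^{t+1}$. An aggregate can be computed in polynomial time.

## 3 The Cost of Exact Optimality

We first give lower bounds for general valuations and then show that they can be matched.

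### 3.1 Hardness Results

The first bound determines the leading constant in the exponent.

**Theorem 3.1.** *Assume SETH. For every $\varepsilon>0$ there are $C,\delta>0$ such that, for every regular horizon with $C\le T(n)\le2^{\delta n}$, ERM$[T]$ cannot be solved in time $O^*(T^{(1-\varepsilon)n})$.*

The second uses the weaker hypothesis and also covers longer horizons.

**Theorem 3.2.** *Assume ETH. There are $C,\gamma>0$ such that, for every regular horizon with $T(n)\ge C$, ERM$[T]$ cannot be solved in time $O^*(\min\{T,2^n\}^{\gamma n})$.*

Both theorems rest on the following compression of satisfiability. Almost every coordinate of the resulting systems carries nearly $\log U$ Boolean variables.

**Lemma 3.3.** *For every $K\ge3$ and $\eta\in(0,1/2)$ there are $U_0,n_0$ and a rational $\delta\in(0,1)$ with the following property. Suppose we are given integers $n\ge n_0$ and $U_0\le U\le2^{\delta n}$, and a $K$-CNF formula with at most $(1-\eta)n\log U$ variables. In time $U^{\eta n}n^{O(1)}$ we can list at most $U^{\eta n}$ split systems such that the formula is satisfiable if and only if one of them is solvable. Each system has encoding length $n^{O(1)}$, has width at most $U$, and fits $n$ agents.*

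A split system can in turn be simulated with one agent per part and essentially one per coordinate.

**Lemma 3.4.** *Given a split system of width at most $T$ that fits $n$ agents, we can construct an equivalent ERM instance with $n$ agents and $T$ rounds. The time is polynomial in $n$, $\log T$ and the length of the system.*

The lemmas are proved in Appendix A, and the theorems are derived in Appendix C.

### 3.2 Fixed-Parameter Algorithms

Our algorithms exploit the fact that at most $n$ goods can be used in every round. We may assume $m>n$. Adding a worthless good does not change the optimum, since an agent holding it can switch to an unused original good.

Let each agent rank the goods by value, breaking ties by index. Given $k_1,\dots,k_n\in\mathbb N$ with sum at most $n$, let the agents act in order, with agent $i$ removing her $k_i$ best remaining goods. Call the set of removed goods a *picking set*. There are at most $\binom{2n}{n}\le4^n$ picking sets. For a set $F$ of at most $n$ goods, let $h_i(F)$ be agent $i$'s best good outside $F$.

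**Lemma 3.5.** *If $\mathsf{OPT}(T)\ge\kappa$, there are a picking set $F$ and an allocation reaching $\kappa$ in which each agent $i$ uses only goods that lie both in $F\cup\{h_i(F)\}$ and among her $n+1$ best goods.*

*Proof.* Among the allocations reaching $\kappa$, choose one minimizing the sum of the ranks of all allocated copies. Let $F$ be the set of goods used $T$ times, so $|F|\le n$. Agent $i$ uses no good ranked below $h_i(F)$, since one copy of it could be replaced by $h_i(F)$.

Let $P_i\subseteq F$ be the set of goods she ranks above $h_i(F)$. She uses only $P_i\cup\{h_i(F)\}$, which is a prefix of her ranking of length at most $n+1$. Every good in $F$ is used, so $F=\bigcup_iP_i$. Hence $F$ is the picking set for $k_i=|P_i\setminus\bigcup_{j<i}P_j|$. ∎

**Theorem 3.6.** *ERM can be solved in time $O^*((8T+4)^n)$.*

*Proof.* For each picking set $F$, enumerate

$$X_i=\Bigl\{x\in\mathbb N^F:\ |x|\le T,\ \ \sum_{g\in F}u_i(g)x_g+(T-|x|)\,u_i(h_i(F))\ge\kappa\Bigr\}.$$

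Partition the agents into the nonempty classes $N_g=\{i:h_i(F)=g\}$. For each class, compute

$$Y_g=\Bigl\{y\in\sum_{i\in N_g}X_i:\ y\le T\mathbf 1,\ \ |N_g|T-|y|\le T\Bigr\}.$$

The last condition says that $g$ is used at most $T$ times. Accept if, for some $F$, the sumset $\sum_gY_g$ contains a vector that is at most $T\mathbf1$. This is correct by Lemma 3.5.

For each $F$ we compute at most $2n$ sumsets, truncating each to $\{0,\dots,T\}^F$. If vectors are read as integers in base $2T+1$, each sumset is one multiplication of polynomials of degree less than $(2T+1)^n$. Fast multiplication takes time $O^*((2T+1)^n)$, and there are at most $4^n$ choices of $F$. ∎

For long horizons, we use the result of the preprint [IP26] that integer linear programs with $d$ variables can be solved deterministically in time $O^*(2^{O(d)})$.

**Corollary 3.7.** *Using the algorithm of* [IP26]*, ERM can be solved in time $O^*(2^{O(n^2)})$.*

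*Proof.* By Lemma 3.5, the existence of an allocation reaching $\kappa$ is an integer linear program with $n(n+1)$ variables. ∎

The earlier algorithm of Reis and Rothvoss [2023] gives randomized time $O^*(2^{O(n^2\log\log n)})$ instead. Our lower bounds depend on neither algorithm.

## 4 Identical Valuations

When valuations are identical and $n$ divides $T$, rotating the $n$ best goods is optimal [Lim et al., 2025]. We show that, for long horizons, no other remainder helps.

### 4.1 Hardness Results

**Theorem 4.1.** *Consider ERM$[T]$ with identical valuations and $m=n$, for regular horizons satisfying $n\nmid T(n)$.*

1. *Under SETH, for every $\varepsilon>0$ there are $C,\delta>0$ such that time $O^*(T^{(1-\varepsilon)n})$ is impossible whenever $n^C\le T(n)\le2^{\delta n}$.*
2. *Under ETH, there is a $\gamma>0$ such that time $O^*(\min\{T,2^n\}^{\gamma n})$ is impossible whenever $T(n)\ge n^4$.*

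Let $\bar x=(T/n)\mathbf1$. When $m=n$, the bundles of every allocation average to $\bar x$. A common valuation can enforce any equations that are consistent with this average.

**Lemma 4.2.** *Let $|G|=n$, and let $\mathcal E$ be a list of rational affine equations on $\mathbb R^G$ satisfied by $\bar x$. In polynomial time we can compute a common valuation $u$ and a target $\kappa$ such that an allocation reaches $\kappa$ if and only if all its bundles satisfy $\mathcal E$.*

*Proof.* Clear denominators and form the aggregate $E(x)=\langle w,x\rangle-w_0$. Set $u=w+B\mathbf1$ and $\kappa=w_0+BT$, where the integer $B$ makes $u$ nonnegative. Every bundle satisfies $\langle u,x\rangle-\kappa=E(x)$. Every allocation satisfies $\sum_iE(x^i)=nE(\bar x)=0$. Thus all the $E(x^i)$ are nonnegative exactly when all are zero. ∎

The fractional bundle $\bar x$ satisfies all these equations, so integrality is our only means of forcing agents into different roles. The next lemma is where we use $n\nmid T$. It simulates goods with *arbitrary* small supplies $t_j$ by goods whose supplies all equal $T$.

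**Lemma 4.3.** *Let $T\ge n^2$ and $n\nmid T$, and let $t\in\mathbb N^d$ have entries at most $T/n$. In polynomial time we can construct a set $H$ of $2d+6$ goods, a rational affine map $y:\mathbb R^H\to\mathbb R^d$, and rational affine equations $\mathcal E_0$ with the following properties.*

- *(a) The vector $\bar x$ satisfies $\mathcal E_0$, and $y(\bar x)=t/n$.*
- *(b) If $x\in\mathbb N^H$ satisfies $\mathcal E_0$, then $y(x)\in\mathbb N^d$.*
- *(c) For all $y^1,\dots,y^n\in\mathbb N^d$ with sum $t$, there are $x^1,\dots,x^n\in\mathbb N^H$ with sum $T\mathbf1$ that satisfy $\mathcal E_0$, have $y(x^i)=y^i$, and have all entries at most $5T/n$.*

*Proof.* We force the agents into two teams and store each $y_j$ in two goods, one per team. An agent's value of $y_j$ will be the number of copies she holds of the other team's good.

Since $n/\gcd(n,T)\ge2$, we can write $n=n_1+n_2$, where $n_1,n_2\ge n/3$ are multiples of $\gcd(n,T)$. By Bézout's identity, there are integers $\lambda\in[n]$ and $\mu$ with $\lambda T-\mu n=n_1$.

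The goods are $o$, $o'$, and $a_e,a'_e,g_{j,e}$ for $e\in\{1,2\}$ and $j\in[d]$. Define the positive integers

$$\alpha_e=\lfloor T/n_e\rfloor-1,\quad \alpha'_e=\alpha_e+2,\quad \rho_e=T-n_e\alpha_e<2n,\quad \rho'_e=n_e\alpha'_e-T\le n.$$

Write $T-t_j=n_e\beta_{j,e}+r_{j,e}$ with integers $\beta_{j,e}\ge 0$ and $0\le r_{j,e}<n_e$. Define linear functions $\sigma_e,f_e,y_{j,e}$ of $x$ by

$$
\begin{aligned}
x(a_e)&=\alpha_e\sigma_e+\rho_ef_e,\\
x(a'_e)&=\alpha'_e\sigma_e-\rho'_ef_e,\\
x(g_{j,e})&=y_{j,e}+\beta_{j,e}\sigma_e+r_{j,e}f_e.
\end{aligned}\tag{2}
$$

These relations have a unique solution, in which

$$\sigma_e=\frac{\rho'_e\,x(a_e)+\rho_e\,x(a'_e)}{\alpha_e\rho'_e+\alpha'_e\rho_e}. \tag{3}$$

Put $y_j=y_{j,1}$, and let $\mathcal E_0$ consist of

$$\sigma_1+\sigma_2=1,\qquad \sigma_1=(\lambda-1)x(o)+x(o')-\mu,\qquad y_{j,1}=y_{j,2}\quad(j\in[d]). \tag{4}$$

(a) At $\bar x$ we have $\sigma_e=n_e/n$, $f_e=1/n$ and $y_{j,e}=t_j/n$. These values satisfy (4).

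(b) By (3), both $\sigma_1$ and $\sigma_2$ are nonnegative. By (4), they are integers with sum one, so $\sigma_e=0$ for some $e$. Then (3) gives $x(a_e)=x(a'_e)=0$. Hence $f_e=0$ and $y_j=x(g_{j,e})\in\mathbb N$.

(c) Form teams of sizes $n_1$ and $n_2$, and choose a leader in each. For each agent, let $\sigma_e$ indicate membership of team $e$, and let $f_e$ indicate being its leader. With $y_{j,e}=y^i_j$, the relations (2) specify agent $i$'s amounts of $a_e,a'_e,g_{j,e}$. Divide the $T$ copies of $o$ as evenly as possible, and determine the amounts of $o'$ from (4).

All amounts are integers. Summing (2) and (4) over the agents shows that every good is used exactly $T$ times. The amounts in (2) are nonnegative because $\alpha'_e\ge n\ge\rho'_e$. They are at most $5T/n$ because $T/n_e\le3T/n$, $t_j\le T/n$ and $n\le T/n$. Finally,

$$|x(o')-T/n|=\bigl|(\sigma_1-n_1/n)-(\lambda-1)(x(o)-T/n)\bigr|\le n\le T/n,$$

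so the amounts of $o$ and $o'$ also lie in the required range. ∎

Simulating every coordinate of a split system in this way would lose a constant factor in the exponent. We therefore use one good per coordinate and apply Lemma 4.3 to only $O(k+\sqrt n)$ control variables. This gives the following counterpart of Lemma 3.4, proved in Appendix B.

**Lemma 4.4.** *Suppose a split system fits $n$ agents, $T\ge n^2(|s|+1)$, and $n\nmid T$. In time polynomial in $n$, $\log T$ and the length of the system, we can construct an equivalent ERM instance with $n$ agents, $T$ rounds, identical valuations, and a set $G\supseteq[p]$ of $n$ goods. In every allocation reaching its target, the bundles of some $k$ agents, restricted to $[p]$, form a solution of the system.*

Theorem 4.1 follows from Lemmas 3.3 and 4.4; see Appendix C.

### 4.2 The Number of Distinct Matchings

With identical valuations and $n\mid T$, some optimal sequence uses only $n$ distinct matchings. One more round can force the number up to the order of the general bound $m^2-m+1$.

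**Theorem 4.5.** *For every sufficiently large $n$ and every $T\ge n^{2n^2}$ with $n\nmid T$, there is an instance with $n$ agents, $n$ goods and identical valuations in which every optimal sequence of length $T$ uses at least $\lfloor n/200\rfloor^2$ distinct matchings.*

*Proof.* Let $k=p=\lfloor n/200\rfloor$ and $D=k^2$. Take $A$ to be the identity matrix and $S_i=[p]$. Let the $D$ entries of $b^1,\dots,b^k$ be $D,D^2,\dots,D^D$, and set $s=\sum_ib^i$. The unique solution is $x^i=b^i$. Since $|s|\le2D^D$, Lemma 4.4 applies for large $n$. Thus, in every optimal sequence and for every $t\in[D]$, some agent receives some good exactly $D^t$ times.

Suppose the sequence uses fewer than $D$ distinct matchings. Then $D^t$ is the sum of fewer than $D$ of their multiplicities, so some multiplicity lies in $(D^{t-1},D^t]$. These $D$ intervals are disjoint, a contradiction. ∎

## 5 Conclusion

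Under SETH, we determined the leading term in the exponent of the running time of ERM for regular, unbounded, subexponential horizons. Under ETH, we determined its order for exponential horizons. For sufficiently long horizons, identical valuations do not improve these bounds unless $n$ divides $T$.

Our reductions use exponentially large values, and the case of polynomially bounded values remains open. Our bounds for identical valuations also do not cover short horizons such as $T=n+1$. Finally, it would be interesting to find the best base of the exponential for a small fixed $T$.

# Appendix

## A Omitted Proofs in Section 3

### Proof of Lemma 3.3

Let $\theta=\eta/10$, and let $V$ be the number of variables. Constants hidden in $O(\cdot)$ depend only on $K$ and $\eta$. We take $U_0$ and $n_0$ sufficiently large, and $\delta$ sufficiently small, in terms of these constants.

The sparsification lemma [Impagliazzo et al., 2001; Calabro et al., 2006] writes a $K$-CNF formula as a disjunction of at most $2^{\theta V}$ $K$-CNF formulas on the same variables. It takes time $2^{\theta V}V^{O(1)}$, and in each output formula every variable occurs in at most $\Delta=\Delta(K,\theta)$ clauses. We process each output formula separately and may assume that it has no empty clause.

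**Step 1: A selection problem.** Let $h=\lceil4/\theta\rceil$ and $a=hw$, for a constant $w$ chosen below. After padding, partition the variables into groups of size $a$. View an assignment to a group as a vector $v\in\{0,\dots,2^w-1\}^h$, and define

$$\phi(v)=(v_1,\dots,v_h,\|v\|_2^2),\qquad \omega=(2^w,\dots,2^w,h4^w).$$

We create *tasks*, each of which must select one *option*.

- For each clause, a task selects an assignment to the groups that the clause meets, subject to satisfying the clause. It contributes $\phi(v)$ to each of these groups, where $v$ is its assignment to that group.
- For each group, which meets $\lambda\le a\Delta$ clauses, a task selects an assignment $v$ and contributes $\lambda(\omega-\phi(v))$ to the group. The group's target is $\lambda\omega$.

Suppose the clause tasks assign $v^1,\dots,v^\lambda$ to a group whose own task selects $v$. The target is met exactly when $\sum_t\phi(v^t)=\lambda\phi(v)$. This equality implies

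$$\sum_t\|v^t-v\|_2^2=\sum_t\|v^t\|_2^2-2\Bigl\langle\sum_tv^t,v\Bigr\rangle+\lambda\|v\|_2^2=0,$$

so it holds exactly when every $v^t$ equals $v$. Thus all targets can be met if and only if the formula is satisfiable.

Contributions are nonnegative, and their total at a group is at most $2a\Delta\omega$. We can therefore store the entries for one group, without overflow, in bit fields of total length

$$a'=(h+2)w+(h+1)\lceil\log(2ah\Delta+1)\rceil.$$

Fix $w$ large enough that $a'\le(1+\theta)a$. Set

$$\ell=\lfloor(1-\theta)\log U/a'\rfloor,\qquad M=2^{a'\ell}\le U^{1-\theta}.$$

Concatenate the fields of $\ell$ groups at a time into a single integer, which we call a *main coordinate*. For large $U$ we have $a\ell\ge(1-3\theta)\log U$. Hence the number of main coordinates is

$$p_0=\lceil V/(a\ell)\rceil\le(1-7\theta)n+1. \tag{5}$$

Each option is now a vector in $\{0,\dots,M\}^{p_0}$, and the selected options must sum to a target $s^0$. A task *touches* the at most $K$ coordinates containing its groups. Each coordinate is touched by at most $\ell(a\Delta+1)$ tasks. By repeating options, we give every task exactly $\Lambda=2^{aK}$ options, numbered from $0$.

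**Step 2: Grouping the tasks.** Let $D=K\ell(a\Delta+1)$. Greedily color the main coordinates with $D$ colors so that the coordinates touched by any one task have distinct colors.

Let $\xi=\lfloor\theta n/(100D)\rfloor$. Since $D=O(\delta n)$, we have $\xi\ge1$, and hence $\xi\ge\theta n/(200D)$. Subdivide the color classes into classes of size at most $\xi$. The number of colors becomes $c\le D+p_0/\xi=O(\ell)$.

A task shares a color with at most $\xi D$ tasks, including itself. We can therefore greedily partition the tasks into

$$k=\xi D\le\theta n/100 \tag{6}$$

possibly empty parts so that tasks in the same part share no color. Within a part, each color is either unused or identifies exactly one task and one coordinate touched by it.

**Step 3: A common matrix.** We now describe the possible contributions of a part using $O(\ell)$ auxiliary variables.

Assign to the colors distinct vectors $e_\chi\in\mathbb N^J$. Each has a single nonzero entry, which is a power of $\Lambda$ not exceeding $M/\Lambda$. There are $\lfloor\log_\Lambda M\rfloor=\Omega(\ell)$ such powers, so $J=O(1)$ suffices. By uniqueness of base-$\Lambda$ expansions, the map $(o_\chi)_\chi\mapsto\sum_\chi o_\chi e_\chi$ is injective on $\{0,\dots,\Lambda-1\}^c$.

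For part $i$, let $\pi_i$ be a permutation of the colors that fixes the unused colors and has one cycle through the colors of each task. For a used color $\chi$, let $q^i_{\chi,o}$ be the contribution of option $o$ of its task to its coordinate. For an unused color, put $q^i_{\chi,o}=0$. Define

$$t^i_{\chi,o}=\bigl(q^i_{\chi,o},\ o\,e_{\pi_i(\chi)}\bigr)\in[0,M]^{1+J}.$$

Let $x\in\mathbb N^{p_0}$ be supported on the coordinates touched by part $i$, and write $x(\chi)$ for the sum of its entries of color $\chi$. Introduce variables $z_{\chi,o}\in\mathbb N$ and $Y_\chi\in\mathbb N^J$, subject to

$$\sum_oz_{\chi,o}=1\qquad\text{for all }\chi, \tag{7}$$

$$\bigl\|(x(\chi),Y_\chi)-t^i_{\chi,o}\bigr\|_\infty\le M(1-z_{\chi,o})\qquad\text{for all }\chi,o, \tag{8}$$

$$\sum_\chi Y_\chi=\sum_{\chi,o}o\,z_{\chi,o}\,e_\chi. \tag{9}$$

Constraint (7) selects an index $o_\chi$ for every color. Given this selection, (8) holds exactly when $(x(\chi),Y_\chi)=t^i_{\chi,o_\chi}$ for all $\chi$. Then (9) reads $\sum_\chi o_\chi e_{\pi_i(\chi)}=\sum_\chi o_\chi e_\chi$. By injectivity, this says that $o_\chi$ is constant on each cycle of $\pi_i$. Consequently, $x$ extends to a solution of (7)–(9) if and only if it is the sum of one option from each task in part $i$.

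Write (8) as linear inequalities and add a slack variable to each. There are now $d=O(\ell)$ auxiliary variables, each at most $2M$ in any solution. The index $i$ appears only in constant terms, so the equations have a common matrix $A$ and right-hand sides $b^i$. Let $S_i$ consist of the main coordinates touched by part $i$ and all auxiliary variables.

**Step 4: The totals.** Set $s=s^0$ on the main coordinates. For each auxiliary variable, try every total in $\{0,\dots,2Mk\}$. The entries of a solution for one part sum to at most

$$cM+2Md=O(U^{1-\theta}\log U)\le U.$$

We may therefore discard any choice with $|s|>kU$ or $As\ne\sum_ib^i$. The remaining choices are split systems of width at most $U$. One of them is solvable exactly when the selection problem is.

The logarithm of the number of choices is at most

$$d\log(nU)\le O(\log U)\cdot(\log n+\delta n)\le\theta n\log U.$$

Including sparsification, we consider at most $U^{2\theta n}\le U^{\eta n}$ systems, each constructed in time $n^{O(1)}$. Finally, $p=p_0+d$ and $d=O(\delta n)$. Thus (5) and (6) imply (1) for small $\delta$ and large $n$. ∎

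### Proof of Lemma 3.4

We may give each agent her own integer requirement $\langle w_i,x\rangle\ge\theta_i$. Since $|x|=T$, it is equivalent to $\langle u_i,x\rangle\ge BT$ for $u_i(g)=Tw_i(g)-\theta_i+B$. A common large $B$ makes all values nonnegative.

Add a coordinate $0$ that belongs to every $S_i$, has a zero column in $A$, and has total $s_0=kT-|s|\ge0$. For each $j\in\{0,\dots,p\}$, create $\lfloor s_j/T\rfloor+1$ goods of *type* $j$. Together they have $s_j+e_j$ copies, for some $e_j\in[T]$. Also create $n$ dummy goods. The agents are as follows.

- For each type $j$, a *collector* requires at least $e_j$ copies of that type.
- For each part $i$, there is a *worker*. Let $z$ be the vector of type counts in her bundle, and let $E_i(z)$ be the aggregate of the entries of $Az-b^i$, with the same base for all workers. Let $f$ count her copies of dummy goods and of types outside $S_i$. She requires $E_i(z)-R'f\ge0$, where $R'$ exceeds $|E_i|$ on all bundles.
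- The remaining agents have a trivial requirement. Their number is nonnegative by (1).

(⇒) Given a solution, pad each $x^i$ to size $T$ using type $0$, and give it to worker $i$. Give the remaining $e_j$ copies of type $j$ to its collector. Complete every non-worker's bundle with her own dummy good. All requirements hold.

(⇐) Suppose all requirements hold. Every worker has $f=0$, so the workers hold $kT$ typed copies in total. The collectors leave them at most $s_j$ copies of type $j$, and $\sum_{j=0}^ps_j=kT$. Hence the workers' type vectors $z^i$ sum to exactly $s$.

Since $As=\sum_ib^i$, we obtain $\sum_iE_i(z^i)=0$. Every term is nonnegative and therefore zero, so $Az^i=b^i$. Deleting coordinate $0$ gives a solution. ∎

## B Omitted Proofs in Section 4

### Proof of Lemma 4.4

The surplus $T-s_j$ of each good $j\in[p]$ must be absorbed by agents outside the solution. To keep the number of roles small, we let these agents work in groups.

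Let $q=\lceil\sqrt n\rceil$, $M=|s|$ and $\nu=\lfloor(n-k)/q\rfloor-1$. Then $q\nu\ge n-k-2q>0$. Arrange the goods of $[p]$ in a grid with $q$ rows and $q$ columns, with at most one good per cell and at most $\lceil p/q\rceil$ goods per row.

**Roles.** Each role $\ell$ has a count $c_\ell$, a support $S_\ell\subseteq[p]$, and an offset $w^\ell\in\mathbb N^p$ that is zero outside $S_\ell$.

- Each $i\in[k]$ is a *worker* role, with count $1$, support $S_i$ and offset $0$.
- Each row is the support of two *collector* roles. The first has count $\nu$ and offset $\lfloor(T-s_j)/\nu\rfloor$ at each good $j$ of the row. The second has count $1$ and offset $(T-s_j)\bmod\nu$.
- One *idle* role has count $n-k-q(\nu+1)\ge0$ and empty support.

Every count is less than $n$, and

$$\sum_\ell c_\ell=n,\qquad \sum_\ell c_\ell w^\ell=T\mathbf1-s. \tag{10}$$

**Equations.** For a bundle $x$, introduce variables $\tau_\ell$ and write $z=x|_{[p]}-\sum_\ell\tau_\ell w^\ell$. Impose

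$$\sum_\ell\tau_\ell=1,\qquad Az=\sum_{i\in[k]}\tau_ib^i, \tag{11}$$

$$z([p]\setminus S_\ell)\le M(1-\tau_\ell)\qquad\text{for each role }\ell, \tag{12}$$

$$0\le z(Q)\le M\sum_{i\in[k]}\tau_i\qquad\text{for each column }Q. \tag{13}$$

Turn each inequality into an equation with a slack variable. Together with the $\tau_\ell$, this gives $d=2k+6q+2$ *control variables*.

Prescribe the total $c_\ell$ for $\tau_\ell$. For the slack in (12), prescribe $M(n-c_\ell)-s([p]\setminus S_\ell)$. For the two slacks in (13), prescribe $s(Q)$ and $Mk-s(Q)$. These totals are integers between $0$ and $n(M+1)\le T/n$.

Apply Lemma 4.3 to these totals, obtaining a set $H$ of $4k+12q+10$ goods. Substitute the map $y$ for the control variables. Let $G$ consist of $[p]$, $H$, and enough *filler* goods to make $|G|=n$, which is possible by (1). The fillers occur in no equation.

At $\bar x$, every control variable equals its total divided by $n$, and (10) gives $z=s/n$. Hence $\bar x$ satisfies $\mathcal E_0$, (11), and the slack equations. Apply Lemma 4.2 to obtain the valuation and the target.

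(⇐) Suppose an allocation reaches the target. By Lemmas 4.2 and 4.3(b), every agent's control variables are nonnegative integers, so she satisfies (11)–(13). In particular, she has exactly one role. The bundles average to $\bar x$, so role $\ell$ is held by exactly $c_\ell$ agents, and the agents' vectors $z$ sum to $s$.

Consider an agent with role $\ell$. Outside $S_\ell$ we have $z_j=x_j\ge0$, and (12) forces these entries to vanish. If she is not a worker, then $S_\ell$ meets each column at most once, so (13) gives $z=0$. If she is worker $i$, then $z=x|_{[p]}$ is nonnegative, is supported on $S_i$, and satisfies $Az=b^i$. The workers' vectors therefore form a solution.

(⇒) Given a solution, assign roles according to their counts. From the goods in $[p]$, give $x^i$ to worker $i$ and give every other agent the offset of her role. By (10), each of these goods is used $T$ times.

Each agent's vector $z$ is either some $x^i$ or zero, so (11)–(13) hold. Summing the slack equations over the agents shows that the control variables have their prescribed totals. Distribute the goods in $H$ by Lemma 4.3(c).

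It remains to complete the bundles. A worker holds at most $M\le T/n$ copies from $[p]$. A collector of the second kind holds at most $q\nu\le n\le T/n$. A collector of the first kind holds at most

$$\frac{\lceil p/q\rceil T}{\nu}\le\frac{p+q}{n-k-2q}\,T\le\frac{p+k+3q}{n}\,T,$$

where the last step uses $p+q\le n-k-2q$. Including $H$, every agent thus holds at most

$$\frac{p+k+3q+5|H|}{n}\,T=\frac{p+21k+63q+50}{n}\,T\le T$$

copies, by (1). The agents' total shortfall is $(n-p-|H|)T$, which is exactly the number of filler copies. Distributing these copies gives an allocation whose bundles satisfy all equations, and hence it reaches the target. ∎

## C Proofs of Theorems 3.1, 3.2 and 4.1

Fix $K$ and $\eta$, and take the constants of Lemma 3.3. Let $U(n)$ be a regular horizon with $U_0\le U(n)\le2^{\delta n}$. Assume $U\le T$ in the general case. In the identical case, assume $n^3U\le T$ and $n\nmid T$.

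Given a $K$-CNF formula with $V$ variables, choose the least $n$ with $(1-\eta)n\log U(n)\ge V$, above a fixed threshold beyond which all our assumptions hold. By regularity,

$$n\log U=\frac{(1+o(1))V}{1-\eta}. \tag{14}$$

Apply Lemma 3.3, followed by Lemma 3.4 or Lemma 4.4. The latter applies because $|s|+1\le kU+1\le nU$. Since $\log T(n)=n^{O(1)}$, this reduces satisfiability to at most $U^{\eta n}$ instances of ERM$[T]$, each with $n$ agents and encoding length $n^{O(1)}$.

Put $T'=T$ in the general case and $T'=\lfloor T/n^3\rfloor$ in the identical case. If $T\ge n^4$, the logarithm of the latter is $\log T-3\log n+o(1)$, which is at least $\frac15\log T$ for large $n$. Thus $T'$ is regular in both cases.

**Under SETH.** We may assume $\varepsilon<1$. Let $\eta=\varepsilon/8$, and choose $K$ such that $K$-SAT has no $O(2^{(1-\eta)V})$ algorithm. Set $U=T'$. If $C\ge4$ is large enough, then $U\ge U_0$ and $T\le U^{1+\eta}$.

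By (14), an $O^*(T^{(1-\varepsilon)n})$ algorithm would solve $K$-SAT in time

$$U^{\eta n}\,T^{(1-8\eta)n}\,n^{O(1)}\le U^{(1-6\eta)n}\,n^{O(1)}\le2^{(1-5\eta+o(1))V},$$

a contradiction. This proves Theorem 3.1 and part 1 of Theorem 4.1.

**Under ETH.** Choose $\zeta\in(0,1)$ such that 3-SAT has no $O(2^{\zeta V})$ algorithm. Set $K=3$, $\eta=\zeta/8$ and $C=U_0$. Let $U=\min\{T',2^{\lfloor\delta n\rfloor}\}$, which is regular. For large $n$ we have $U\ge U_0$ and $\min\{T,2^n\}\le U^{5/\delta}$.

Take $\gamma=\eta\delta/5$. By (14), an $O^*(\min\{T,2^n\}^{\gamma n})$ algorithm would solve 3-SAT in time $U^{2\eta n}n^{O(1)}=O(2^{4\eta V})$, a contradiction. This proves Theorem 3.2 and part 2 of Theorem 4.1. ∎
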